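\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual Sequential Posted Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
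\maketitle

\begin{abstract}
In sequential posted pricing, a seller makes take-it-or-leave-it offers to $n$ buyers in turn. The optimal policy depends on the value distributions only through one reserve price per offer. We study an online version in which an adversary chooses a context and regular value distributions in every round, and the seller observes only its revenue. The only link between contexts and distributions is that one of $N$ known functions maps the context to the reserve prices. Atsidakou et al.\ introduced this kind of realizability for Pandora's Box and proposed extending it to auctions. Our main result is an algorithm with regret $\widetilde O(n^3\sqrt{T\log N})$ against a seller who knows all the distributions. The rate $\sqrt{T\log N}$, with a factor polynomial in $n$ and $\log T$, persists for any fixed number of units. We also prove two lower bounds. First, regret $\Omega(\sqrt{nT\log N})$ is unavoidable. Second, if the function is only required to output a revenue-optimal price vector in every round, then no bound of the form $\mathrm{poly}(n,\log N)\,T^{1-c}$ with $c>0$ is possible.
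\end{abstract}

\section{Introduction}

Sequential posted pricing is a basic stochastic optimization problem. A seller approaches $n$ buyers with independent random values, one at a time, and names a price to each. The first buyer whose value reaches the price takes the item. A low price makes a sale more likely, but a sale forfeits the chance of doing better later. Two examples follow.
\begin{itemize}
\item A publisher offers an advertising slot to a list of networks, moving down the list whenever its price is refused. The demand of each network depends on the page and on the visitor.
\item A hotel sells its last few rooms for a given night to customers who arrive over time. The demand depends on the date, the weather and local events.
\end{itemize}

With known distributions, the optimal offer to each buyer is Myerson's reserve price \cite{Mye81} for a seller whose cost is the future revenue lost by selling now. Hence one number per offer suffices to act optimally, just as one reservation value per box suffices in Pandora's Box.

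Atsidakou, Caramanis, Gergatsouli, Papadigenopoulos and Tzamos \cite{ACGPT} built a learning model on the latter fact. They assume that contexts predict reservation values, allow the distributions to be otherwise adversarial, and obtain sublinear regret. They suggest that predicting a sufficient statistic should be enough in other stochastic optimization problems too, and they single out the sale of an item to several buyers, with reserve prices as the statistic.

When all values are revealed, exponential weights handles any finite class of pricing rules. The difficulty lies in partial feedback, which is inherent to posted prices. A reservation value depends on one box only, and a learner can open that box to get a sample. A reserve price depends on the distributions of all later buyers, and no value is ever observed.

\paragraph{Realizability.}
The guiding question of \cite{ACGPT} is how little must be assumed about the contexts. For pricing there are four natural levels, listed from strongest to weakest. At each level the map from contexts belongs to a known class of $N$ functions.
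\begin{enumerate}
\item \textbf{Contexts determine the distributions.} This requires a model of every demand curve.
\item \textbf{Contexts determine the reserve prices.} Sale probabilities, the shape of demand and the optimal revenue may all change adversarially. We show that this level is tractable.
\item \textbf{Contexts determine some revenue-optimal price vector.} For one buyer this is the same as level 2. For many buyers, the two differ only at offers that the vector never makes or that are never accepted. We show that this level is intractable.
\item \textbf{No assumption.} The seller competes with the best function in the class. This contains level 3, so it is intractable as well.
\end{enumerate}

\subsection{Our Contribution}

\begin{maintheorem}[Informal]
Suppose that buyers are regular and that one of $N$ known functions maps contexts to reserve prices. From revenue feedback alone, a seller of one item can achieve regret $\widetilde O(n^3\sqrt{T\log N})$ against the optimal prices of each round. For any fixed number of sales per round, the regret is $\mathrm{poly}(n,\log T)\sqrt{T\log N}$.
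\end{maintheorem}

The theorem needs no density, smoothness or curvature condition, and no lower bound on the probability of reaching a buyer. For one item with reserve prices linear in $d$-dimensional contexts, it gives regret $\widetilde O(n^{7/2}\sqrt{dT})$, and we prove a lower bound of $\Omega(n\sqrt{dT})$. Thus the dependence on $T$ and on the size of the class is optimal up to logarithms, and a polynomial factor in $n$ is necessary. At level 3 we force regret $T^{1-c}$, for any $c>0$, with $n$ and $\log N$ both of order $\log T$.

The main obstacle is that the seller can test a price only in combination with its own imperfect later prices. Later mistakes make a premature sale look attractive, and premature sales keep the later mistakes from being found. We resolve this with a \emph{certificate}: a linear statistic of the observed revenue, one for each hypothesis. It averages to zero over the hypotheses, and for a correct hypothesis it bounds the seller's current regret. Exponential weights turns certificates of small variance into a regret bound.

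The construction has three steps. First, we divide the prices predicted for each buyer into a few cells, and use regularity to bound the loss from rounding down within a cell. Second, we test an offer after posting the top cell to all earlier buyers. The test then reaches each buyer at least as often as the rounded correct prices would, and the errors caused by later prices telescope. Third, we split the hypotheses into logarithmically many groups in which every top cell has substantial weight. This makes the tests affordable.

Each round takes time polynomial in $N$ and in the number of possible offers. Unlike the algorithm of \cite{ACGPT}, ours is therefore not efficient for linear classes.

\subsection{Related Work}

For contextual Pandora's Box with linear reservation values, \cite{ACGPT} obtain regret of order $T^{3/4}$ with full information and $T^{5/6}$ when only opened boxes are seen. Rates of order $\sqrt T$ were later obtained under a fixed noise distribution \cite{LCWLR} and under a local curvature condition \cite{BCW}.

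Sequential posted prices are a standard substitute for the optimal auction \cite{CHMS}, and their multi-unit form is a core model of revenue management \cite{GvR}. The closest result to ours is by Singla and Wang \cite{SW}. They obtain regret $\widetilde O(\mathrm{poly}(n)\sqrt T)$ from revenue feedback for one item and \emph{fixed} regular distributions, without contexts. They also show that two adversarial buyers force linear regret. Their algorithm estimates revenues by repeating prices, which is not possible in our model. Lemma~\ref{lem:shape} is a form of their half-concavity property.

Learning to price for a single buyer goes back to \cite{KL}. Most contextual versions model the value as a function of the context plus noise from a fixed distribution \cite{JN,XW26,FHLXZ}. Within that model, Fan et al.\ \cite{FHLXZ} learn the optimal price map directly, under smoothness and quadratic growth conditions. Xu and Wang \cite{XW22} compete with the best linear price rule without any model, at rate $T^{2/3}$. Theorem~\ref{thm:hard} shows that no such guarantee extends to many buyers with a polynomial dependence on $n$. An exponential lower bound was already known for general decision processes with adversarial transitions \cite{TWYS}.

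We borrow several ideas. Exponential weights with a variance bonus comes from \cite{ACFS}. Choosing the exploration distribution jointly with the estimators follows exploration by optimization \cite{LG,FRSS}. Evaluating a point through other points, chosen according to the current weights, is common in convex bandits \cite{BDKP,BLE}. Testing one stage between two different policies is as in \cite{BKNS}, and our slowly increasing stage weights resemble the dilated bonuses of \cite{LWL}. The proof of Theorem~\ref{thm:hard} hides a conjunction behind high-degree parities, an idea used by Feldman \cite{Fel} for correlational queries.

\section{Problem Definition and Notation}

\subsection{Original Sequential Posted Pricing Formulation}

The \emph{demand curve} of a value $v\ge0$ is $q(p)=\Pr[v\ge p]$ for $p\in[0,1]$. It is \emph{regular} if $1/q$ is convex, where $1/0=\infty$. For distributions with a positive density on an interval, this is Myerson's condition that the virtual value be nondecreasing \cite{Ewe}. The definition also allows point masses and an atom at the top of the support.

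We treat one item and several units together. A \emph{protocol} is a known finite binary tree. Each internal node $u$ is an offer, with child $u^+$ for acceptance and child $u^-$ for refusal. Every root-to-leaf path has at most $n$ offers and at most $k$ acceptances. Selling one item to $n$ buyers is the protocol with $n$ offers in which every acceptance ends the round. Selling $k$ identical units is another example, and so is selling under any feasibility constraint whose sets have size at most $k$.

An \emph{instance} $q$ assigns to each offer $u$ the regular demand curve $q_u$ of a value in $[0,1/k]$, so that the total revenue lies in $[0,1]$. In the examples, offers to the same buyer share a curve. A \emph{table} $p$ assigns a price $p_u\in[0,1]$ to each offer. At node $u$, independently of the past, the seller collects $p_u$ and moves to $u^+$ with probability $q_u(p_u)$, and otherwise moves to $u^-$. We write $\Rev_q(p)$ for the expected revenue and $\OPT_q=\max_p\Rev_q(p)$.

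Let $V_u$ be the optimal revenue from node $u$ onward, with $V_u=0$ at leaves. Backward induction gives
\begin{equation}\label{eq:bellman}
V_u=V_{u^-}+\max_{p\in[0,1]}(p-c_u)\,q_u(p),\qquad\text{where } c_u=V_{u^-}-V_{u^+}.
\end{equation}
Here $c_u\le1$ is the opportunity cost of a sale. Prices below $c_u$ gain nothing and $q_u$ is upper semicontinuous, so the maximum is attained at some $p\ge c_u$.

\begin{definition}[Reserve Table]
A table $\theta$ is a \emph{reserve table} for $q$ if, for every offer $u$, the price $\theta_u$ attains the maximum in \eqref{eq:bellman} and $\theta_u\ge c_u$. A table $y$ is \emph{$\eps$-accurate} for $q$ if some reserve table $\theta$ satisfies $\theta_u-\eps\le y_u\le\theta_u$ for all $u$.
\end{definition}

\paragraph{Remark.} Every reserve table is revenue-optimal. Conversely, a revenue-optimal table with $0<q_u(\theta_u)<1$ for all $u$ is a reserve table. Indeed, it reaches every node, so each price attains the maximum in \eqref{eq:bellman}. That maximum is nonnegative, so $\theta_u\ge c_u$.

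\subsection{Online Contextual Sequential Posted Pricing}

The seller knows the protocol and a class $\F$ of $N\ge2$ functions from contexts to tables. We call them \emph{hypotheses}. At each round $t\in[T]$:
\begin{enumerate}
\item An adversary, who knows the past, chooses a context $x_t$ and an instance $q_t$.
\item The seller sees $x_t$ and chooses a table $p_t$, possibly at random.
\item The protocol is run, and the seller observes only the total revenue $r_t$.
\end{enumerate}

\begin{assumption}[Realizability]\label{as:real}
There is a fixed $f^*\in\F$ such that $f^*(x_t)$ is a reserve table for $q_t$ in every round.
\end{assumption}

\begin{definition}[Expected Regret]
The regret of the seller is $\Reg(T)=\E\big[\sum_{t=1}^T(\OPT_{q_t}-r_t)\big]$.
\end{definition}

All measures on tables have finite support. For a signed measure $K$ and a function $\phi$, let $\ip K\phi=\sum_pK(p)\phi(p)$. If $K$ vanishes outside the support of a distribution $\nu$, let $\|K\|_\nu^2=\sum_pK(p)^2/\nu(p)$. This is a Euclidean norm, so subtracting the mean from a random $K$ does not increase $\E\|K\|_\nu^2$. If $K$ has total mass zero, then $\|\nu+K\|_\nu^2=1+\|K\|_\nu^2$. Finally, Cauchy--Schwarz at each point gives
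\begin{equation}\label{eq:sub}
\Big\|\sum_iK_i\Big\|_\nu^2\le\sum_i\frac{\|K_i\|_{\nu_i}^2}{\lambda_i}\qquad\text{whenever }\nu\ge\sum_i\lambda_i\nu_i\text{ with all }\lambda_i>0.
\end{equation}

\section{Reduction to Prediction with Experts}

Fix an accuracy $\eps\in(0,1/2]$. The following object converts revenue feedback into a gain for every hypothesis.

\begin{definition}[Certificate]\label{def:cert}
Let $P$ be a distribution on a finite set of hypotheses, each of which predicts a table $y_f$. A \emph{$(W,\delta)$-certificate} consists of a distribution $\nu$ on tables, signed measures $K_f$ of total mass zero on the support of $\nu$, and numbers $b_f\ge0$, such that:
\begin{enumerate}
\item $\E_{f\sim P}K_f=0$, \ $\E_{f\sim P}\|K_f\|_\nu^2\le W$, \ and \ $\E_{f\sim P}\,b_f\le\delta$.
\item For every instance $q$ and every $f$ such that $y_f$ is $\eps$-accurate for $q$,
\[
\OPT_q-\ip\nu{\Rev_q}\le\ip{K_f}{\Rev_q}+b_f.
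\]
\end{enumerate}
\end{definition}

Our construction uses the parameters
\[
\kappa=12n,\quad \tau=\frac{\eps}{8n},\quad J=2+\Big\lceil2\kappa\ln\frac1{\eps\tau^4}\Big\rceil,\quad \beta=\frac1{4nJ},\quad \Lambda=\Big\lceil\log_2\frac1\eps\Big\rceil,
\]
and we set $\Gamma=66(\Lambda+1)n^4J^2=O\big(n^6\log^3(n/\eps)\big)$.

\begin{theorem}\label{thm:main}
Suppose that for some fixed $f^*\in\F$ the table $f^*(x_t)$ is $\eps$-accurate for $q_t$ in every round. Then Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le8\sqrt{\Gamma^k\,T\ln N}+9(6n)^k\eps T.
\]
In particular, under Assumption~\ref{as:real} we may take $\eps=(6n)^{-k}/T$. For $k=1$ this gives
\[
\Reg(T)=O\big(n^3\log^{3/2}(2nT)\sqrt{T\ln N}\big),
\]
and for each fixed $k$ it gives $\widetilde O(n^{3k}\sqrt{T\ln N})$.
\end{theorem}

\begin{algorithm}[H]
\caption{Contextual Sequential Posted Pricing}\label{alg}
\KwIn{class $\F$, horizon $T$, accuracy $\eps$}
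Let $P_1$ be uniform on $\F$ and let $\eta=\sqrt{\ln N/(14\,\Gamma^kT)}$\\
\For{each round $t\in[T]$}{
Observe $x_t$ and set $y_f=f(x_t)$ for all $f\in\F$\\
Compute the certificate $(\nu,K,b)$ of Proposition~\ref{prop:cert} for $P_t$\\
Draw $p_t\sim\nu$, run the protocol and observe $r_t$\\
\For{every $f\in\F$}{
Let $Y_f$ be $r_tK_f(p_t)/\nu(p_t)$, clipped to $[-1/\eta,1/\eta]$\\
$X_{t,f}\leftarrow Y_f+\min\{\eta\|K_f\|_\nu^2+b_f,\ 2/\eta\}$
}
Set $P_{t+1}(f)\propto P_t(f)\exp(\eta X_{t,f})$
}
\end{algorithm}

\medskip
Section~\ref{sec:ladder} controls the loss from rounding a single price. Section~\ref{sec:cert} builds certificates for a whole protocol, and Section~\ref{sec:proof} concludes.

\subsection{Robustness of Reserve Prices}\label{sec:ladder}

Regularity enters the proof only through the next lemma.

\begin{lemma}\label{lem:shape}
Let $q$ be regular and $c\in\mathbb R$. Suppose that $\theta\ge c$ maximizes $Q(p)=(p-c)q(p)$ over $[0,1]$, and let $g(p)=Q(\theta)-Q(p)$. Then for $0\le y\le z<\theta$,
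\[
\frac{g(z)}{\theta-z}\le\frac{g(y)}{\theta-y}\le1.
\]
\end{lemma}

So if rounding $\theta$ down is costly, then lower prices are proportionally more costly. We choose the rounding so that its loss can be charged to lower prices that the seller already posts often enough.

\begin{definition}[Ladder]
Let $\mu$ be a nonzero finitely supported measure on $[0,1]$. Put $A(y)=\mu([0,y])$ and $\Psi(y)=\int_0^yA(s)^2\,ds$. The \emph{ladder} of $\mu$ partitions its support into cells, from the top down. If $\bar z$ is the largest support point not yet assigned, the next cell consists of all support points $z\le\bar z$ with
\begin{equation}\label{eq:cell}
\kappa\,(\bar z-z)\,A(\bar z)^2\le\Psi(z).
\end{equation}
\end{definition}

Each cell is a nonempty set of consecutive support points, and rescaling $\mu$ does not change the cells. Number the cells from the bottom. Let $z_j$ and $\bar z_j$ be the smallest and largest points of cell $j$, let $\alpha_j$ be its mass, and let $A_j=\alpha_1+\dots+\alpha_j$, with $A_0=0$. Define
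\[
a_{jl}=\frac{A_l^2-A_{l-1}^2}{\kappa A_j^2}\quad(l<j),\qquad a_j=\sum_{l<j}a_{jl}.
\]

\begin{lemma}\label{lem:ladder}
The ladder of a probability measure has the following properties.
\begin{enumerate}
\item[(a)] $a_j\le1/\kappa$ for all $j$, and $\sum_{j>l}\alpha_ja_{jl}\le2\alpha_l/\kappa$ for all $l$.
\item[(b)] $\alpha_j\sum_{l<j}a_{jl}^2/\alpha_l\le2/\kappa^2$ for all $j$.
\item[(c)] Let $g$ and $\theta$ be as in Lemma~\ref{lem:shape}. If cell $j$ contains a point of $[\theta-2\eps,\theta]$, then
\[
(1+a_j)\,g(z_j)\le\sum_{l<j}a_{jl}\,g(z_l)+2\eps.
\]
\end{enumerate}
\end{lemma}

We need ladders with few cells and a heavy top cell, for many offers at once. Setting aside at most half of the weight achieves this.

\begin{lemma}\label{lem:peel}
Let $P$ be a distribution on a finite set of hypotheses. Suppose that each $f$ has a vector $\hat y_f\in(\eps\mathbb Z\cap[0,1])^m$, where $m\le n$. Then there is a set $G$ with $P(G)\ge1/2$ that is \emph{stable}, meaning that for every $i\in[m]$ the ladder of the law of $\hat y_{f,i}$ under $P(\cdot\mid G)$ has at most $J$ cells and its top cell has mass at least $\beta$.
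\end{lemma}

The three lemmas are proved in Appendix~\ref{app:ladder}.

\subsection{Constructing Certificates}\label{sec:cert}

\begin{proposition}\label{prop:cert}
Consider a protocol with at most $n$ offers and at most $r\le k$ acceptances on each path. For every $P$ and all tables $(y_f)$ there is a $(W_r,\delta_r)$-certificate, where $W_r=\Gamma^r-1$ and $\delta_r=((6n)^r-1)\eps$.
\end{proposition}

\begin{proof}
We use induction on $r$. If the protocol has no offers, as is the case when $r=0$, take $K_f=0$ and $b_f=0$.

Otherwise, let $1,\dots,m$ be the offers on the path where everyone refuses, and let $m+1$ be its leaf. Let $\mathcal T_i$ be the subtree entered when offer $i$ is accepted. It has at most $r-1$ acceptances on each path. An \emph{option} at $i$ is a pair $(z,p')$ of a price for offer $i$ and a table for $\mathcal T_i$. A table for the whole protocol is a list of $m$ options. (For a single item, $\mathcal T_i$ is a leaf and an option is just a price.) Let $\hat y_{f,i}$ be $y_{f,i}$ rounded down to a multiple of $\eps$.

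In Steps 1--4 we assume that the whole support of $P$ is stable. Step 5 removes this assumption.

\paragraph{Step 1: construction.}
Fix $i$ and take the ladder of the law of $\hat y_{f,i}$. We omit the index $i$ from its quantities $z_j,\alpha_j,a_{jl},a_j$. For each cell $j$, apply the induction hypothesis to $\mathcal T_i$, with $P$ conditioned on $\hat y_{f,i}$ lying in cell $j$. This gives a distribution $\nu_{ij}$, and a pair $(K_f^i,b_f^i)$ for each $f$ in that cell. Write $[z]$ for the point mass at $z$, and define distributions on options by
\[
o_{ij}=[z_j]\otimes\nu_{ij},\qquad \pi_i=\sum_j\alpha_jo_{ij}.
\]
Let $o_i^{\rm top}$ and $z_i^{\rm top}$ denote $o_{ij}$ and $z_j$ for the top cell. For $f$ in cell $j$, define a signed measure of total mass one by
\[
\xi_{i,f}=(1+a_j)\,[z_j]\otimes(\nu_{ij}+K_f^i)-\sum_{l<j}a_{jl}\,o_{il},
\]
and let $\bar\xi_i=\E_f\,\xi_{i,f}$. For a signed measure $\xi$ on the options at $i$, define the hybrid
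\[
H_i[\xi]=o_1^{\rm top}\otimes\dots\otimes o_{i-1}^{\rm top}\otimes\xi\otimes\pi_{i+1}\otimes\dots\otimes\pi_m.
\]
With $\lambda=\beta/(2n)$ and $\rho_i=1+i/n\le2$, the certificate is
\[
\nu=(1-\lambda)H_1[\pi_1]+\frac\lambda m\sum_{i=1}^mH_i[\pi_i],\qquad
K_f=\sum_{i=1}^m\rho_i\,H_i[\xi_{i,f}-\bar\xi_i],\qquad
b_f=4n\eps+4\sum_{i=1}^mb_f^i.
\]
Each $K_f$ has total mass zero and vanishes outside the support of $\nu$. Also $\E_fK_f=0$ and $\E_fb_f\le4n(\eps+\delta_{r-1})$.

\paragraph{Step 2: the regret of $\nu$.}
Fix an instance $q$ and drop it from the notation. Let $\Delta_i\ge0$ be $V_i$ minus the expected revenue of $\pi_i\otimes\dots\otimes\pi_m$ started at node $i$, and let $\Delta_{m+1}=0$. Let $\Rev_i$ and $\OPT_i$ refer to the subtree $\mathcal T_i$, and let $g_i$ be the function $g$ of Lemma~\ref{lem:shape} for $q_i$ and $c_i$. Suppose that we start at $i$, use the option $(z,p')$, and follow $\pi_{i+1},\dots,\pi_m$ after a refusal. By \eqref{eq:bellman}, the revenue falls short of $V_i$ by
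\begin{equation}\label{eq:loss}
\ell_i(z,p')=g_i(z)+q_i(z)\big(\OPT_i-\Rev_i(p')\big)+(1-q_i(z))\,\Delta_{i+1}.
\end{equation}
All three terms are nonnegative, and $\ip{\pi_i}{\ell_i}=\Delta_i$.

Let $\omega_i=\prod_{h<i}(1-q_h(z_h^{\rm top}))$ be the probability that the top prices reach node $i$, and put $D_i=\omega_i\Delta_i$. For any $\xi,\xi'$ of total mass one,
\begin{equation}\label{eq:hybrid}
\ip{H_i[\xi]-H_i[\xi']}{\Rev}=\omega_i\ip{\xi'-\xi}{\ell_i}.
\end{equation}
Stability gives $\pi_i\ge\beta\,o_i^{\rm top}$, so $\ip{o_i^{\rm top}}{\ell_i}\le\Delta_i/\beta$. Since $H_{i+1}[\pi_{i+1}]=H_i[o_i^{\rm top}]$, equation \eqref{eq:hybrid} shows that passing from $H_i[\pi_i]$ to $H_{i+1}[\pi_{i+1}]$ loses at most $D_i/\beta$. The regret of $H_1[\pi_1]$ is $D_1$. Therefore
\begin{equation}\label{eq:regnu}
\OPT-\ip\nu\Rev\le D_1+\frac\lambda\beta\sum_{i=1}^mD_i=D_1+\frac1{2n}\sum_{i=1}^mD_i.
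\end{equation}

\paragraph{Step 3: an accurate hypothesis certifies this regret.}
The measures $K_f^i$ average to zero within each cell. Hence $\bar\xi_i$ is a linear combination of the $o_{il}$. By Lemma~\ref{lem:ladder}(a), the coefficient of $o_{il}$ is at least $(1-2/\kappa)\alpha_l$. As $\ell_i\ge0$,
\begin{equation}\label{eq:avg}
\ip{\bar\xi_i}{\ell_i}\ge(1-2/\kappa)\,\Delta_i.
\end{equation}

Now let $y_f$ be $\eps$-accurate, with reserve table $\theta$, and let $j$ be the cell of $f$ at $i$. The restriction of $y_f$ to $\mathcal T_i$ is $\eps$-accurate for that subtree. By induction, $\OPT_i-\ip{\nu_{ij}+K_f^i}{\Rev_i}\le b_f^i$. Together with $z_j\le z_i^{\rm top}$ and \eqref{eq:loss}, this gives
\[
\ip{[z_j]\otimes(\nu_{ij}+K_f^i)}{\ell_i}\le g_i(z_j)+b_f^i+(1-q_i(z_i^{\rm top}))\,\Delta_{i+1}.
\]
We also have $\ip{o_{il}}{\ell_i}\ge g_i(z_l)$ for every $l$. Since $\hat y_{f,i}\in[\theta_i-2\eps,\theta_i]$, parts (a) and (c) of Lemma~\ref{lem:ladder} yield
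\begin{equation}\label{eq:true}
\ip{\xi_{i,f}}{\ell_i}\le2\eps+2b_f^i+(1+1/\kappa)(1-q_i(z_i^{\rm top}))\,\Delta_{i+1}.
\end{equation}
Combining \eqref{eq:hybrid}, \eqref{eq:avg} and \eqref{eq:true}, we get
\[
\ip{H_i[\xi_{i,f}-\bar\xi_i]}{\Rev}\ge(1-2/\kappa)D_i-(1+1/\kappa)D_{i+1}-2\eps-2b_f^i.
\]
Multiply by $\rho_i$ and sum over $i$, recalling that $D_{m+1}=0$. For $2\le i\le m$, the coefficient of $D_i$ is
\[
\rho_i(1-2/\kappa)-\rho_{i-1}(1+1/\kappa)\ge\frac1n-\frac6\kappa=\frac1{2n}.
\]
The coefficient of $D_1$ is $\rho_1(1-2/\kappa)\ge1+\frac1n-\frac4\kappa\ge1+\frac1{2n}$. The error terms add up to at most $b_f$. Hence $\ip{K_f}\Rev+b_f$ is at least the right side of \eqref{eq:regnu}, which is the second condition of Definition~\ref{def:cert}.

\paragraph{Step 4: variance.}
For fixed $i$, the distributions $o_{ij}$ have disjoint supports. So for $f$ in cell $j$,
\[
\|\xi_{i,f}\|_{\pi_i}^2=\frac{(1+a_j)^2\big(1+\|K_f^i\|_{\nu_{ij}}^2\big)}{\alpha_j}+\sum_{l<j}\frac{a_{jl}^2}{\alpha_l}.
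\]
There are at most $J$ cells, so Lemma~\ref{lem:ladder}(a,b) gives
\[
\E_f\|\xi_{i,f}-\bar\xi_i\|_{\pi_i}^2\le J\Big((1+1/\kappa)^2(1+W_{r-1})+2/\kappa^2\Big)\le2J\,\Gamma^{r-1}.
\]
The product form implies $\|H_i[\xi]\|_{H_i[\pi_i]}=\|\xi\|_{\pi_i}$. By \eqref{eq:sub},
\[
\E_f\|K_f\|_\nu^2\le\sum_{i=1}^m\frac m\lambda\,\rho_i^2\cdot2J\,\Gamma^{r-1}\le\frac{16n^3J}{\beta}\,\Gamma^{r-1}=64n^4J^2\,\Gamma^{r-1}.
\]

\paragraph{Step 5: general $P$.}
Apply Lemma~\ref{lem:peel}, remove the stable set, and repeat with $P$ conditioned on the remainder. After at most $\Lambda$ repetitions we have stable groups $G_1,G_2,\dots$ and a remainder $G_0$ of mass at most $\eps$. For $h\ge1$, Steps 1--4 give a certificate $(\nu_h,K'_f,b_f)$ for $P(\cdot\mid G_h)$. On $G_0$ take any $\nu_0$, with $K'_f=0$ and $b_f=1$. Define
\[
\nu=\sum_hP(G_h)\,\nu_h,\qquad K_f=K'_f+\nu_h-\nu\quad\text{for }f\in G_h.
\]
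Then each $K_f$ has total mass zero and $\E_fK_f=0$. The second condition of Definition~\ref{def:cert} follows by adding $\ip{\nu_h-\nu}\Rev$ to both sides of the same condition for the group. Since $K_f$ is $K'_f+\nu_h$ minus its mean, and $\nu\ge P(G_h)\nu_h$,
\[
\E_f\|K_f\|_\nu^2\le\sum_{h:\,P(G_h)>0}\E\big[\|\nu_h+K'_f\|_{\nu_h}^2\ \big|\ G_h\big]\le(\Lambda+1)\big(1+64n^4J^2\Gamma^{r-1}\big)\le\Gamma^r-1.
\]
Finally, $\E_fb_f\le\eps+4n(6n)^{r-1}\eps\le((6n)^r-1)\eps$.
\end{proof}

\paragraph{Remark.} Each hypothesis takes part in at most one recursive call per subtree, and all measures are given by sums and products. Sampling from $\nu$ and evaluating $K_f(p)/\nu(p)$ therefore take a number of arithmetic operations polynomial in $N$ and in the size of the protocol.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $W=\Gamma^k$ and $\delta=(6n)^k\eps$. If $\eta>1$, the claimed bound exceeds $T$, so assume $\eta\le1$. Fix a round, and let $\E_t$ be expectation given the past, $x_t$ and $q_t$. Write
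\[
v_f=\|K_f\|_\nu^2,\qquad R_t=\OPT_{q_t}-\ip\nu{\Rev_{q_t}}\le1.
\]
The estimate $r_tK_f(p_t)/\nu(p_t)$ has mean $\ip{K_f}{\Rev_{q_t}}$ and second moment at most $v_f$. Clipping changes a number $x$ by at most $\eta x^2$. Hence
\begin{equation}\label{eq:bias}
\big|\E_tY_f-\ip{K_f}{\Rev_{q_t}}\big|\le\eta v_f.
\end{equation}

We claim that $\E_tX_{t,f^*}\ge R_t$. If the minimum defining $X_{t,f^*}$ equals $2/\eta$, then $X_{t,f^*}\ge1/\eta\ge1$. Otherwise the claim follows from \eqref{eq:bias} and the second condition of Definition~\ref{def:cert}.

Next, for every $f$,
\[
\E_tX_{t,f}\le\ip{K_f}{\Rev_{q_t}}+2\eta v_f+b_f,\qquad
\E_tX_{t,f}^2\le2v_f+\frac4\eta(\eta v_f+b_f).
\]
We have $\eta X_{t,f}\le3$, and $e^x\le1+x+2x^2$ for $x\le3$. Let $Z_t=\sum_fP_t(f)e^{\eta X_{t,f}}$. The first condition of Definition~\ref{def:cert} gives
\[
\E_t\ln Z_t\le\E_tZ_t-1\le\eta(2\eta W+\delta)+2\eta^2(6W+4\delta/\eta)=\eta(14\eta W+9\delta).
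\]
Since $P_{T+1}(f^*)\le1$, we have $\eta\sum_tX_{t,f^*}\le\ln N+\sum_t\ln Z_t$. Taking expectations,
\[
\Reg(T)=\E\sum_tR_t\le\frac{\ln N}\eta+14\eta WT+9\delta T\le8\sqrt{WT\ln N}+9\delta T.\qedhere
\]
\end{proof}

\section{Linear Reserve Prices and Auctions}

\subsection{Linear Setting}

Consider one item, with the parametrization of \cite{ACGPT}. Buyer $i$ has a context $x_{t,i}\in\mathbb R^d$ with $\|x_{t,i}\|_2\le1$. There are unknown vectors with $\|w_i^*\|_2\le M$, where $M\ge1$, such that $(\ip{w_i^*}{x_{t,i}})_{i\in[n]}$ is a reserve table in every round.

\begin{corollary}
In the linear setting, regret $O\big(n^{7/2}\sqrt{dT}\log^2(2nMT)\big)$ is achievable from revenue feedback.
\end{corollary}

\begin{proof}
Let $\eps=1/(6nT)$. The ball of radius $M$ has an $(\eps/2)$-net of size at most $(1+4M/\eps)^d$. For each $n$-tuple of net points, form the hypothesis that predicts $\ip{w_i}{x_{t,i}}-\eps/2$, clipped to $[0,1]$. The tuple nearest to $(w_i^*)$ is $\eps$-accurate in every round. Apply Theorem~\ref{thm:main} with $\ln N\le nd\ln(1+4M/\eps)$.
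\end{proof}

\subsection{Auction Setting}

For identically distributed regular bidders, a second-price auction whose reserve maximizes $p\,q(p)$ is optimal among all auctions \cite{Mye81}. It can be run without revealing the highest value: raise a clock until one bidder remains, and then make that bidder a final offer. The one-offer case of Theorem~\ref{thm:main} covers this format.

\begin{corollary}
Suppose that in round $t$ at least two new bidders have i.i.d.\ values from an atomless regular distribution on $[0,1]$ with reserve price $f^*(x_t)$, where $f^*\in\F$. Ascending auctions with a final offer achieve regret $O(\log^{3/2}(2T)\sqrt{T\ln N})$ against Myerson's optimal auction, for any number of bidders.
\end{corollary}

\begin{proof}
Let $q$ be the common demand curve, and let the clock stop at $b$. The remaining bidder has demand $\min\{1,q(p)/q(b)\}$, which is regular. The function $p\,q(p)$ is unimodal, because its superlevel sets $\{p:1/q(p)\le p/a\}$, $a>0$, are intervals. So $\max\{b,f^*(x_t)\}$ is an optimal final offer, and making it implements Myerson's auction. Run Algorithm~\ref{alg} with $n=k=1$, context $(x_t,b)$ and hypotheses $\max\{b,f(x_t)\}$. If it proposes a price below $b$, charge $b$ and report a sale at the proposed price. The offer does not depend on the winner's value, so the auction is truthful.
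\end{proof}

\section{Lower Bounds}

Both theorems below concern one item. They hold against an oblivious adversary, even if the seller sees which buyer accepted. The first shows that Theorem~\ref{thm:main} needs the factor $\sqrt{T\ln N}$ and a polynomial factor in $n$.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $d\ge1$, and let $T\ge(n-1)^2d$ be a multiple of $d$. There is a class of $N=2^{(n-1)d}$ hypotheses, linear in $d$-dimensional contexts with $M=\sqrt d$, for which every seller has
\[
\Reg(T)\ge\frac{(n-1)\sqrt{dT}}{200}=\Omega\big(\sqrt{nT\ln N}\big)
\]
on some sequence satisfying Assumption~\ref{as:real}.
\end{theorem}

The second shows that ``reserve table'' cannot be replaced by ``revenue-optimal table'' in Assumption~\ref{as:real}, even without contexts.

\begin{theorem}\label{thm:hard}
Let $B\ge16$ and $m\ge11$ be integers, and put $n=mB+1$ and $T=B^{m-1}$. For every seller there are a vector $\theta\in\{1/2,1\}^n$ and a sequence of regular instances, each having $\theta$ as a revenue-optimal table, on which
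\[
\Reg(T)\ge T^{\,1-2/\log_2B}.
\]
\end{theorem}

For fixed $B$, both $n$ and the logarithm of the number of candidate vectors are $O(\log T)$. Since $B$ is arbitrary, no bound $\mathrm{poly}(n,\log N)\,T^{1-c}$ with $c>0$ is possible. The proofs are in Appendices~\ref{app:lower} and~\ref{app:hard}.

\paragraph{Remark.} For general protocols the exponent of $n$ must grow with $k$. Take the tree of all histories with at most $n$ offers and $k$ acceptances. It has $L=\binom{n-1}{k-1}$ nodes at which the $n$th offer follows exactly $k-1$ acceptances. Give every other node the value $0$, so that prices $0$ and $1$ steer the seller to any of these $L$ nodes at no cost. At each of them use a demand $q^V$ from \eqref{eq:qV} with $V\ge1/2$, scaled to $[0,1/k]$. The response can be simulated from a Bernoulli$(V)$ sample. So the bandit lower bound of \cite{ACFS} gives regret $\Omega(\sqrt{LT}/k)$ for $T\ge L\ge2$, with $N=L$.

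\section{Conclusion and Further Directions}

Predicting reserve prices is enough to learn sequential posted pricing at rate $\sqrt{T\log N}$, although the distributions are adversarial and only revenue is observed. Predicting an arbitrary optimal price vector is not enough. This confirms the proposal of \cite{ACGPT} for a problem in which the statistic couples the buyers, and it shows that the choice of statistic matters.

Several questions remain. For one item, the exponent of $n$ in front of $\sqrt{T\log N}$ lies between $1/2$ and $3$. For $k$ identical units, we do not know whether regret $\mathrm{poly}(n,k,\log T)\sqrt{T\log N}$ is possible, since the last remark uses a different buyer at each final node. It would also be useful to identify classes and demand conditions under which certificates can be computed without listing the hypotheses.

\appendix
\section{Appendix}

\subsection{Proofs from Section~\ref{sec:ladder}}\label{app:ladder}

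\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Since $\theta\ge c$ and $q$ is nonincreasing, $Q(\theta)\le(\theta-c)q(y)$. Hence $g(y)\le(\theta-y)q(y)\le\theta-y$, which is the second inequality. For the first, write $z=(1-t)y+t\theta$. We must show that $Q(z)\ge(1-t)Q(y)+tQ(\theta)$.

If $z\le c$, then $Q(y)\le(y-c)q(z)$ and $Q(\theta)\le(\theta-c)q(z)$, and we take the weighted average of these bounds. If $z>c$ and $q(\theta)=0$, then $Q(z)\ge0=Q(\theta)\ge Q(y)$.

In the remaining case put $a=(1-t)/q(y)$ and $b=t/q(\theta)$. Regularity gives $1/q(z)\le a+b$, so
\[
Q(z)\ge\frac{z-c}{a+b}=\frac{a\,Q(y)+b\,Q(\theta)}{a+b}.
\]
Here $b/(a+b)\ge t$, because $a+b\le1/q(\theta)$. The claim follows from $Q(\theta)\ge Q(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
(a) The sum telescopes to $a_j=A_{j-1}^2/(\kappa A_j^2)\le1/\kappa$. For the second claim, use $a_{jl}\le2\alpha_lA_l/(\kappa A_j^2)$ and
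\[
\sum_{j>l}\frac{\alpha_j}{A_j^2}\le\sum_{j>l}\Big(\frac1{A_{j-1}}-\frac1{A_j}\Big)\le\frac1{A_l}.
\]

(b) We have $a_{jl}/\alpha_l\le2/(\kappa A_j)$. So the left side is at most $2\alpha_ja_j/(\kappa A_j)\le2/\kappa^2$.

(c) The function $A$ vanishes below $z_1$ and is at most $A_l$ on $[z_l,z_{l+1})$. Summation by parts and \eqref{eq:cell} give
\[
\sum_{l<j}a_{jl}(z_j-z_l)=\frac{\sum_{l<j}A_l^2(z_{l+1}-z_l)}{\kappa A_j^2}\ge\frac{\Psi(z_j)}{\kappa A_j^2}\ge\bar z_j-z_j\ge\theta-2\eps-z_j.
\]
We know that $z_j\le\theta$. If $z_j=\theta$, then $g(z_j)=0$ and the claim is clear. Otherwise let $\sigma=g(z_j)/(\theta-z_j)$. Lemma~\ref{lem:shape} gives $\sigma\in[0,1]$ and $g(z_l)\ge\sigma(\theta-z_l)$ for $l<j$. Thus $g(z_l)-g(z_j)\ge\sigma(z_j-z_l)$, and
\[
\sum_{l<j}a_{jl}\big(g(z_l)-g(z_j)\big)\ge\sigma(\theta-2\eps-z_j)\ge g(z_j)-2\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
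Consider first a measure of mass at most one on $\eps\mathbb Z\cap[0,1]$, and let $\Phi(y)=\Psi(y)A(y)^2\le1$. Let $y'<y$ be the largest points of two consecutive cells. The point $y'$ fails \eqref{eq:cell} for $\bar z=y$, so $(y-y')A(y)^2>\Psi(y')/\kappa$. Therefore
\begin{equation}\label{eq:growth}
\Phi(y)\ge\big(\Psi(y')+(y-y')A(y')^2\big)A(y)^2\ge(1+1/\kappa)\,\Phi(y').
\end{equation}
Suppose that every atom has mass at least $\tau$. Then $\Phi\ge\eps\tau^4$ at every support point except the lowest. Since $\ln(1+1/\kappa)\ge1/(2\kappa)$, the ladder has at most $J$ cells.

Now start with $G$ equal to the support of $P$. Let $\mu_i$ be the law of $\hat y_{f,i}$ restricted to $G$, without normalization. Repeat the following steps until neither applies, giving priority to the first.
\begin{enumerate}
\item If some $\mu_i$ has an atom of mass less than $\tau$, delete the hypotheses in that atom.
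\item If the top cell of some $\mu_i$ has mass less than $\beta$, delete the hypotheses in that cell.
\end{enumerate}
We show by induction over the deletions that $P(G)\ge1/2$ throughout.

Each coordinate has at most $2/\eps$ grid points. So deletions of the first kind remove a total mass of at most $2n\tau/\eps=1/4$.

For the second kind, let $\phi_i$ be the value of the function $\Phi$ of $\mu_i$ at its largest support point. No deletion increases any $\phi_i$, because it can only lower $A$ and the largest support point. Consider a deletion of the second kind at coordinate $i$. Just before it, $P(G)\ge1/2>\beta$, so the ladder has at least two cells. All atoms have mass at least $\tau$, so $\phi_i\ge\eps\tau^4$. By \eqref{eq:growth}, the deletion divides $\phi_i$ by at least $1+1/\kappa$. There are thus at most $J$ such deletions per coordinate, and they remove a total mass of at most $nJ\beta=1/4$.

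At termination, every ladder has at most $J$ cells and a top cell of mass at least $\beta$. Normalization preserves the cells and does not decrease their masses.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both lower bounds use a randomized oblivious adversary, whose choices can be fixed by averaging. Both give the last buyer a demand of the form
\begin{equation}\label{eq:qV}
q^V(p)=1-(1-V)p.
\end{equation}
This value equals $1$ with probability $V$ and is otherwise uniform on $[0,1]$. It is regular. If $V\ge1/2$, the price $1$ is optimal and earns $V$. If $V\le1/2$, no price earns more than $1/2$.

\paragraph{The instances.}
Let $m=n-1$ and $\gamma=m\sqrt{d/T}/16\le1/16$. Each context $x\in[d]$, encoded as a standard basis vector, appears $T/d$ times. The hypotheses are indexed by $s\in\{\pm1\}^{d\times m}$. In context $x$, hypothesis $s$ offers buyer $i\le m$ the price $1$ if $s_{x,i}=1$ and the price $7/8$ otherwise. It offers the last buyer the price $1$.

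In each round the adversary draws $I$ uniformly from $[m]$. Buyer $I$ has the regular demand $q$ given by
\[
1/q(p)=\max\{1+8p/7,\ 16p-12\},
\]
so that $q(7/8)=1/2$ and $q(1)=1/4$. The other buyers in $[m]$ have value $0$. The last buyer has demand $q^V$ with $V=3/4+\gamma s_{x,I}$.

The opportunity cost at buyer $I$ is $V$. The function $(p-V)q(p)$ increases on $[0,7/8]$ and equals $1/16-\gamma s_{x,I}\,q(p)$ on $[7/8,1]$. So hypothesis $s$ prices buyer $I$ optimally. All opportunity costs lie in $[0,3/4+\gamma+1/16]\subseteq[0,7/8]$, and every positive price is optimal for a buyer of value $0$. Hence Assumption~\ref{as:real} holds.

For a table $p$, let $u_i=3-8q(\max\{p_i,7/8\})\in[-1,1]$. By the formula above, the regret given $I=i$ is at least $\gamma(1-s_{x,i}u_i)/8$. Let $U_{x,i}$ be the average of $u_i$ over the rounds with context $x$. Under hypothesis $s$,
\begin{equation}\label{eq:assouad}
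\Reg(T)\ge\frac{\gamma T}8\Big(1-\frac1{dm}\sum_{x,i}s_{x,i}\,\E_s[U_{x,i}]\Big).
\end{equation}

\paragraph{Information.}
Fix a context $x$ and a table $p$. Let $w_i\in[0,1]$ be the probability of reaching the last buyer given $I=i$, and let $\bar w=\frac1m\sum_iw_i$. Only two outcomes have probabilities that depend on $s$: a sale to the last buyer, and no sale. For every $s$, these probabilities are at least $11\bar w/16$ and $3p_n\bar w/16$ respectively. Flipping $s_{x,i}$ changes each of them by $2\gamma p_nw_i/m$. If $p_n\bar w=0$, nothing changes. Otherwise, bounding the KL divergence by the $\chi^2$ divergence shows that it is at most $28\gamma^2w_i^2/(m^2\bar w)$. These bounds sum over $i$ to at most $28\gamma^2/m$.

Let $\mathbb P_s$ be the law of the transcript, and let $s^{x,i}$ be $s$ with entry $(x,i)$ flipped. The chain rule gives $\sum_{x,i}\KL(\mathbb P_s\,\|\,\mathbb P_{s^{x,i}})\le28\gamma^2T/m$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_s$ and $\mathbb P_{s^{x,i}}$, averaged over $(x,i)$, is at most $\sqrt{14\gamma^2T/(m^2d)}<1/4$.

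Now take $s$ uniformly at random and pair $s$ with $s^{x,i}$. The average of $s_{x,i}\E_s[U_{x,i}]$ over $s,x,i$ is then at most $1/4$. By \eqref{eq:assouad}, some $s$ has regret at least $3\gamma T/32\ge m\sqrt{dT}/200$. \qed

\subsection{Impossibility beyond Realizability: Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{The instances.}
For $y\in\{\pm1\}^m$ define
\[
\psi(y)=\frac1{m+1}\Big(\prod_{l}y_l+\sum_{h=1}^m\prod_{l\ne h}y_l\Big).
\]
If $y$ has $j$ negative entries, then $\psi(y)=(-1)^j(m+1-2j)/(m+1)$. So $\psi(y)=1$ when $j=0$, and $|\psi(y)|\le(m-1)/(m+1)$ otherwise.

Divide the first $mB$ buyers into $m$ blocks of size $B$, and fix $s\in\{\pm1\}^{mB}$. Let $\theta_i=1$ if $s_i=1$, let $\theta_i=1/2$ if $s_i=-1$, and let $\theta_n=1$. In each round the adversary draws one buyer $I_l$ uniformly and independently from each block $l$. These buyers have value $1/2$, and the others in the blocks have value $0$. With $y=(s_{I_1},\dots,s_{I_m})$, the last buyer has demand $q^V$, where
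\[
V=\frac12+\frac18\Big(\psi(y)-\frac m{m+1}\Big)\in\Big[\frac14,\frac34\Big].
\]
If $y$ has no negative entry, then $V=\frac12+\frac1{8(m+1)}$. The vector $\theta$ reaches the last buyer and earns $V$, which is optimal. Otherwise $V<1/2$, and $\theta$ makes a sure sale at price $1/2$, which is again optimal.

We draw $s$ uniformly from the vectors in $\{\pm1\}^{mB}$, and write
\[
a_s=\frac1{8(m+1)}\prod_{l=1}^m\frac{\#\{i\text{ in block }l:s_i=1\}}B.
\]
The optimal revenue, averaged over $I_1,\dots,I_m$, is $1/2+a_s$. Moreover $\E_sa_s=a:=2^{-m}/(8(m+1))$. Each factor in the product has second moment $(1+1/B)/4$, so $\E_sa_s^2=(1+1/B)^ma^2$. By the Paley--Zygmund inequality, the set $S=\{s:a_s\ge a/2\}$ has probability
\[
\zeta\ge\tfrac14(1+1/B)^{-m}.
\]

\paragraph{Information.}
Fix a table $p$, and let $\bar w$ be the probability of reaching the last buyer. It does not depend on $s$. Put
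\[
Z_s(p)=\E_{I}\big[\mathbf 1\{\text{the last buyer is reached}\}\,\psi(y)\big].
\]
If some buyer in the blocks is offered the price $0$, then $\bar w=Z_s(p)=0$. Otherwise let $C_l$ be the set of buyers in block $l$ whose price exceeds $1/2$, and let $w_l=|C_l|/B$ and $X_l=\frac1B\sum_{i\in C_l}s_i$. Then $\bar w=\prod_lw_l$ and
\[
Z_s(p)=\frac1{m+1}\Big(\prod_lX_l+\sum_hw_h\prod_{l\ne h}X_l\Big).
\]
The $X_l$ are independent, with $\E_sX_l^2=w_l/B$. So each of the $m+1$ terms has second moment at most $\bar wB^{-(m-1)}$, and Jensen's inequality gives
\begin{equation}\label{eq:Z}
\E_sZ_s(p)^2\le\frac{\bar w}T,\qquad\text{hence}\qquad\E\big[Z_s(p)^2\mid s\in S\big]\le\frac{\bar w}{\zeta T}.
\end{equation}

Let the \emph{null model} be the same process with $\psi$ replaced by $0$. It does not depend on $s$, and no table earns more than $1/2$ in it. Passing from the null model to $s$ adds $p_nZ_s(p)/8$ to the probability of a sale to the last buyer, and subtracts the same amount from the probability of no sale. Under $s$, these two probabilities are at least $\bar w/4$ and $p_n\bar w/4$. This has two consequences. The revenue of $p$ under $s$ is at most $1/2+|Z_s(p)|/8$. Also, by the $\chi^2$ bound, the one-round KL divergence from the null model to $s$ is at most $Z_s(p)^2/(8\bar w)$, and it is zero if $\bar w=0$.

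From now on draw $s$ uniformly from $S$, and consider the first $T'=\lfloor\zeta T\rfloor$ rounds. Let $\mathbb P_0$ and $\mathbb P_s$ be the laws of their transcript under the null model and under $s$. Under $\mathbb P_0$ the seller's tables are independent of $s$. The chain rule and \eqref{eq:Z} therefore give $\E_s\KL(\mathbb P_0\|\mathbb P_s)\le1/8$. By Pinsker's inequality, the two joint laws of $s$ and the transcript are within total variation distance $1/4$.

\paragraph{Regret.}
Suppose first that $\zeta T\ge4/a^2$. Let $\mathcal E$ be the event that $\frac1{T'}\sum_{t\le T'}|Z_s(p_t)|/8\ge a/4$. Under the null model, \eqref{eq:Z} and Markov's inequality give $\Pr[\mathcal E]\le1/(2a\sqrt{\zeta T})\le1/4$. So $\Pr[\mathcal E]\le1/2$ under the true model. The expected regret of each round is nonnegative, and outside $\mathcal E$ its average over the first $T'$ rounds is at least $a_s-a/4\ge a/4$. Hence some $s$ has
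\begin{equation}\label{eq:largem}
\Reg(T)\ge aT'/8\ge a\zeta T/16.
\end{equation}

The loss of the factor $\zeta$ can be avoided by a better choice of prior, which gives the stated constants. Draw the blocks of $s$ independently, each uniformly among the vectors with exactly $\lceil B/2\rceil$ positive entries. Then $a_s\ge a$ for every $s$. Two distinct entries of a block have $\E[s_is_{i'}]\le0$, because the square of the block sum is at most $1$. So the $X_l$ are still independent and satisfy $\E_sX_l^2\le w_l/B$. Thus $\E_sZ_s(p)^2\le\bar w/T$ holds under this prior, with no conditioning.

The argument above now applies to all $T$ rounds: $\E_s\KL(\mathbb P_0\|\mathbb P_s)\le1/8$, and the joint laws are within total variation distance $1/4$. For $m\ge11$ and $B\ge16$ we have
\[
4/a=32(m+1)2^m\le4^{m-1}\le\sqrt T.
\]
Let $\mathcal E'$ be the event that $\frac1T\sum_{t\le T}|Z_s(p_t)|/8\ge a/2$. Its probability is at most $1/(4a\sqrt T)\le1/4$ under the null model, and so at most $1/2$ under the true model. Outside $\mathcal E'$ the average regret per round is at least $a/2$. Hence, without the condition used for \eqref{eq:largem}, some $s$ has
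\[
\Reg(T)\ge aT/4\ge4^{-(m-1)}\,T=T^{\,1-2/\log_2B}.\tag*{\qedsymbol}
\]

\end{document}
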